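# A Short Convergence Proof for Sum Power Iterative Water-Filling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jindal, Rhee, Vishwanath, Jafar, and Goldsmith gave two iterative water-filling algorithms for the sum capacity of the multiple-antenna Gaussian broadcast channel with fixed, known channel matrices. This correspondence gives a short, self-contained proof that both converge, for any number of users and any channel matrices. (For the first algorithm, as in the original theorem, the rate that converges is that of a moving average of the iterates.) The proof uses the first-order condition for water-filling and the arithmetic-geometric mean inequality. It needs no uniqueness argument, limit points, Lipschitz constants, or general theorem on coordinate ascent. Under uniform initial power allocation, it also gives iteration bounds that are independent of the channel matrices and the transmit power.**

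***Index Terms*—Broadcast channel, convergence, iterative water-filling, multiple-access channel (MAC), sum capacity.**

## I. Introduction

By uplink-downlink duality [2], the sum capacity of a $K$-user multiple-antenna Gaussian broadcast channel is the value of the convex problem

$$C=\max_{Q_i\ge 0,\ \sum_i \mathrm{Tr}(Q_i)\le P} f(Q),\qquad f(Q)=\log\Big|I+\sum_{i=1}^K H_i^\dagger Q_iH_i\Big|. \tag{1}$$

Building on the algorithm of Yu, Rhee, Boyd, and Cioffi [3] for individual power constraints, Jindal *et al.* [1] proposed two methods for (1) in which all users water-fill together. One remembers the last $K-1$ iterates, and the other averages each water-filling output with the previous iterate. The main result of [1], stated there as Theorems 2 and 3, is that both methods reach $C$ for every $K$.

The proof in [1] identifies the first method with cyclic coordinate ascent on a problem in $K^2$ matrices, shows that each block maximizer is unique, and applies a general convergence theorem. The second method then requires the spacer step theorem of Zangwill [4]. He and Zhao [5] later published a correction to the convergence argument.¹ Other routes come from the optimization literature. Grippo and Sciandrone [6] remove the uniqueness assumption from convex coordinate methods by a limit point argument. Yang and Pesavento [7] treat parallel updates with a line search, including updates for (1). Hong, Wang, Razaviyayn, and Luo [8] obtain an $O(1/n)$ rate for exact block minimization from Lipschitz constants and the size of a level set, with the algorithm of [3] as an example.

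The outline of the present proof is that of [8], which is the closest earlier work: a step that gains little moves little, and small moves imply a small gap to the optimum. The simplification comes from measuring a move by the *ratio* of the received covariance matrices before and after it, i.e., in the Thompson metric [9]. The first implication then becomes a scalar inequality for eigenvalues. The second becomes the arithmetic-geometric mean inequality, used as in Atwood's efficiency bound for D-optimal designs [10]. No constant that depends on the channel has to be introduced, and one lemma serves both algorithms. The potential $F_n$ below and the use of concavity in the averaging steps are taken from [1]. The inverse received covariance serves as a certificate of near-optimality already in [3].

Section II fixes the notation, and Section III proves the lemma. The two algorithms are stated and shown to converge in Sections IV and V. Section VI derives iteration bounds, which the convergence proofs do not use, and Section VII concludes.

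¹ The text of [5] was not available to the author, and no detailed comparison with it is made. Nothing below depends on it.

## II. System Model

The channel matrices $H_1,\dots,H_K\in\mathbb C^{N\times M}$ are fixed and arbitrary, and $P>0$. A tuple $Q=(Q_1,\dots,Q_K)$ is *feasible* if it satisfies the constraints in (1). The corresponding tuple of received covariances $(H_i^\dagger Q_iH_i)_{i=1}^K$ is called *admissible*. Admissible tuples form a convex set. Fix any maximizer $Q^*$ of (1), and put

$$Y_i=H_i^\dagger Q_i^*H_i,\qquad Z^*=I+\sum_i Y_i,\qquad\text{so that}\quad C=\log|Z^*|.$$

*Notation:* Logarithms are natural, user indices are read modulo $K$, and matrix inequalities refer to the positive semidefinite order. Positive definite matrices $A$ and $B$ are *$s$-close* if $e^{-s}B\le A\le e^sB$. This relation is symmetric, and the parameters $s$ add along a chain of matrices. Since inversion reverses the order, $s$-close matrices satisfy

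$$\mathrm{Tr}(A^{-1}X)\le e^s\,\mathrm{Tr}(B^{-1}X)\qquad\text{for all }X\ge0. \tag{2}$$

For positive definite $M\times M$ matrices $A,B_1,\dots,B_k$, the arithmetic-geometric mean inequality for the $kM$ eigenvalues of the matrices $B_i^{-1}A$ reads

$$\log|A|-\frac1k\sum_{i=1}^k\log|B_i|\le M\log\Big(\frac1{kM}\sum_{i=1}^k\mathrm{Tr}(B_i^{-1}A)\Big). \tag{3}$$

## III. Sum Power Water-Filling

Both algorithms repeat one operation. Given interference-plus-noise matrices $R_1,\dots,R_K>0$, form the effective channels $G_i=H_iR_i^{-1/2}$ and choose a feasible $S$ that maximizes $\sum_i\log|I+G_i^\dagger S_iG_i|$. Equivalently, the tuple $X_i=H_i^\dagger S_iH_i$ maximizes $\sum_i\log|R_i+X_i|$ over all admissible tuples. We call this *water-filling against* $(R_i)$. Any maximizer may be chosen.

The next lemma compares the result with an arbitrary admissible competitor. Write

$$\eta(g)=g+\sqrt{2g}.$$

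*Lemma 1:* Let $(X_i)$ be obtained by water-filling against $(R_i)$, and let $(U_i)$ be admissible. Put

$$Z_i=R_i+X_i,\qquad A_i=R_i+U_i,\qquad g=\sum_i\log\frac{|Z_i|}{|A_i|}.$$

Then

$$0\le\sum_i\mathrm{Tr}\big(Z_i^{-1}(X_i-U_i)\big)\le g, \tag{4}$$

and $A_i$ and $Z_i$ are $\eta(g)$-close for every $i$.

*Proof:* The function $t\mapsto\sum_i\log|Z_i+t(U_i-X_i)|$ on $[0,1]$ is largest at $t=0$. Its derivative there is therefore nonpositive, which is the left inequality in (4).

Let $\lambda$ run over the $KM$ eigenvalues of the matrices $Z_i^{-1}A_i$, all of which are positive. The sum in (4) equals $\sum(1-\lambda)$, and $g=-\sum\log\lambda$. The right inequality thus follows from $1-\lambda\le-\log\lambda$, while the left one gives

$$\sum(\lambda-1-\log\lambda)\le g. \tag{5}$$

Every term in (5) is nonnegative, and hence at most $g$. If $\lambda\ge1$, the term is at least $\frac12(\log\lambda)^2$, so $\log\lambda\le\sqrt{2g}$. If $\lambda<1$, it is at least $\frac12(1-\lambda)^2$, so $-\log\lambda\le g+(1-\lambda)\le g+\sqrt{2g}$. In both cases $|\log\lambda|\le\eta(g)$, which is the claimed closeness. □

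In each of the following proofs, the lemma is used with two competitors: the covariances being replaced, and the optimal tuple $(Y_i)$.

## IV. Algorithm With Memory

Algorithm 1 of [1] starts from tuples $Q^{(2-K)},\dots,Q^{(0)}$ of positive semidefinite matrices. With $X_i^{(n)}=H_i^\dagger Q_i^{(n)}H_i$, iteration $n\ge1$ is as follows.

1) Form $R_i^{(n)}=I+\sum_{l=1}^{K-1}X_{i-l}^{(n-l)}$ for $i=1,\dots,K$.
2) Obtain $Q^{(n)}$ by water-filling against $(R_i^{(n)})$.

Step 1 is [1, eq. (23)] with $l=K-j$. Define

$$Z_i^{(n)}=I+\sum_{l=0}^{K-1}X_{i-l}^{(n-l)},\qquad F_n=\frac1K\sum_i\log|Z_i^{(n)}|,\qquad \bar Q^{(n)}=\frac1K\sum_{l=0}^{K-1}Q^{(n-l)}.$$

In the notation of [1], $F_n=f^{exp}(Q^{(n-K+1)},\dots,Q^{(n)})$. The following theorem is therefore [1, Theorem 2], with both of its conclusions (24) and (25).

*Theorem 1:* For any $K$ and any positive semidefinite starting matrices, Algorithm 1 satisfies $F_n\to C$ and $f(\bar Q^{(n)})\to C$.

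*Proof:* For $n\ge K$ the tuple $\bar Q^{(n)}$ is feasible, and $I+\sum_jH_j^\dagger\bar Q_j^{(n)}H_j$ is the average of $Z_1^{(n)},\dots,Z_K^{(n)}$. By concavity of $\log|\cdot|$,

$$F_n\le f(\bar Q^{(n)})\le C. \tag{6}$$

For $n>K$, apply Lemma 1 with $U_i=X_i^{(n-K)}$. Then $Z_i=Z_i^{(n)}$ and $A_i=Z_{i-1}^{(n-1)}$, so the gain is $g_n=K(F_n-F_{n-1})\ge0$. By (6), $g_n\to0$. Chaining the closeness statements of the lemma shows that, for $n\ge2K$ and $0\le l<K$, the matrices $Z_i^{(n)}$ and $Z_{i-l}^{(n-l)}$ are $s_n$-close, where

$$s_n=\eta(g_n)+\dots+\eta(g_{n-K+2})\to0.$$

For each such $l$, use (2), then the left inequality in (4) at iteration $n-l$ with competitor $(Y_i)$, and then (2) again:

$$\begin{aligned}
\sum_i\mathrm{Tr}\big((Z_i^{(n)})^{-1}Y_{i-l}\big)
&\le e^{s_n}\sum_i\mathrm{Tr}\big((Z_{i-l}^{(n-l)})^{-1}Y_{i-l}\big)\\
&\le e^{s_n}\sum_i\mathrm{Tr}\big((Z_{i-l}^{(n-l)})^{-1}X_{i-l}^{(n-l)}\big)\\
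&\le e^{2s_n}\sum_i\mathrm{Tr}\big((Z_i^{(n)})^{-1}X_{i-l}^{(n-l)}\big).
\end{aligned}$$

Sum over $l$. The matrices $Y_{i-l}$ add up to $Z^*-I$, and the matrices $X_{i-l}^{(n-l)}$ add up to $Z_i^{(n)}-I$. Since $e^{2s_n}\ge1$, it follows that

$$\sum_i\mathrm{Tr}\big((Z_i^{(n)})^{-1}Z^*\big)\le e^{2s_n}KM.$$

By (3),

$$C-F_n\le2Ms_n. \tag{7}$$

The right side tends to zero, and (6) completes the proof. □

For $K=2$, Algorithm 1 is the "original algorithm" of [1], so this also proves [1, Theorem 1] in the sense in which it is established there. The moving average cannot be omitted for general starting points. Take $K=M=N=P=2$, $H_1=H_2=I$, and $Q_1^{(0)}=Q_2^{(0)}=\mathrm{diag}(1,0)$. Both covariances then alternate between $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$. Hence $f(Q^{(n)})=\log3$ for all $n$, whereas $f(\bar Q^{(n)})=C=\log4$.

## V. Algorithm With Averaging

Algorithm 2 of [1] starts from a single tuple $Q^{(0)}$. Iteration $n\ge1$ is as follows.

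1) Form $R_i=I+\sum_{j\ne i}H_j^\dagger Q_j^{(n-1)}H_j$ for $i=1,\dots,K$.
2) Obtain $S^{(n)}$ by water-filling against $(R_i)$.
3) Set $Q^{(n)}=\frac1KS^{(n)}+\frac{K-1}KQ^{(n-1)}$.

The next statement is [1, Theorem 3]. The Appendix extends it to starting points that exceed the power constraint.

*Theorem 2:* For any $K$ and any feasible $Q^{(0)}$, Algorithm 2 satisfies $f(Q^{(n)})\to C$.

*Proof:* All iterates are feasible. Apply Lemma 1 at iteration $n$ with $U_i=H_i^\dagger Q_i^{(n-1)}H_i$. Every $A_i$ equals $A=I+\sum_jU_j$, and the average of the $Z_i$ is $I+\sum_jH_j^\dagger Q_j^{(n)}H_j$. By concavity of $\log|\cdot|$, the gain $g_n$ satisfies

$$0\le g_n\le K\big(f(Q^{(n)})-f(Q^{(n-1)})\big). \tag{8}$$

Since $f(Q^{(n)})\le C$, we have $g_n\to0$.

Put $s=\eta(g_n)$. Use (2), the left inequality in (4) for $(Y_i)$, the right inequality in (4) for $(U_i)$, and (2) again:

$$\begin{aligned}
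\sum_i\mathrm{Tr}(A^{-1}Y_i)&\le e^s\sum_i\mathrm{Tr}(Z_i^{-1}Y_i)\le e^s\sum_i\mathrm{Tr}(Z_i^{-1}X_i)\\
&\le e^s\Big(g_n+\sum_i\mathrm{Tr}(Z_i^{-1}U_i)\Big)\le e^{2s}\Big(g_n+\sum_i\mathrm{Tr}(A^{-1}U_i)\Big).
\end{aligned}$$

Adding $\mathrm{Tr}(A^{-1})$ gives $\mathrm{Tr}(A^{-1}Z^*)\le e^{2s}(g_n+M)$. By (3) with $k=1$,

$$C-f(Q^{(n-1)})\le2M\eta(g_n)+g_n, \tag{9}$$

and the right side tends to zero. □

By continuity, every limit point of $\bar Q^{(n)}$ in Algorithm 1, or of $Q^{(n)}$ in Algorithm 2, solves (1). The transformation of [2] converts it into optimal downlink covariances.

## VI. Complexity Analysis

The bounds (7) and (9) involve only the observed progress and the dimensions $M$ and $K$. They therefore give iteration counts that are uniform over channels. Bounds of this kind are known for Frank–Wolfe methods on log-determinant objectives [11].

*Corollary 1:* Let every starting covariance be $\frac P{KN}I$, let $0<\epsilon<M\log(KN)$, and put $L=\lceil\log_2(M\log(KN)/\epsilon)\rceil$. Algorithm 1 achieves $f(\bar Q^{(n)})\ge C-\epsilon$ after $O(K^3M^2/\epsilon+K^2ML)$ iterations. Algorithm 2 achieves $f(Q^{(n)})\ge C-\epsilon$ after $O(KM^2/\epsilon+KML)$ iterations. The implied constants are absolute.

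*Proof:* Since $Q_i^*\le PI=KN\,Q_i^{(0)}$, the initial gap is at most $M\log(KN)$.

For Algorithm 1, set $Q^{(1-K)}=Q^{(0)}$. Then $F_0=f(Q^{(0)})$, Lemma 1 applies at every iteration $n\ge1$, and (7) holds for $n\ge K$. Let $\delta_m=C-F_{mK}$. For Algorithm 2, let $\delta_m=C-f(Q^{(m)})$. In both cases $\delta_m$ is nonincreasing, and

$$\delta_m\le a\,\eta\big(b(\delta_{m-1}-\delta_m)\big),\qquad m\ge1.$$

For Algorithm 1 this holds with $(a,b)=(2MK,1)$, by (7) and the Cauchy–Schwarz inequality. For Algorithm 2 it holds with $(a,b)=(3M,K)$, by (8) and (9).

Now $\eta(x)\ge y\ge 0$ implies $x\ge\min(y/2,\,y^2/8)$. Whenever $\delta_m>d/2$, we therefore have

$$\delta_{m-1}-\delta_m\ge\frac1b\min\Big(\frac d{4a},\frac{d^2}{32a^2}\Big).$$

Hence at most $1+2ab+16a^2b/d$ terms of the sequence lie in $(d/2,d]$. Summing over $d=2\epsilon,4\epsilon,\dots,2^L\epsilon$ shows that at most $(1+2ab)L+16a^2b/\epsilon$ terms exceed $\epsilon$. For Algorithm 1, multiply this count by $K$ and use (6). □

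These are worst-case bounds. They do not account for the linear convergence observed numerically in [1].

## VII. Conclusion

Both sum power iterative water-filling algorithms converge for the same reason. A water-filling step with a small gain changes the received covariances by a factor close to one. The first-order condition for water-filling and the arithmetic-geometric mean inequality then turn that factor into a bound on the gap to the sum capacity.

## Appendix: Starting Points With Excess Power

Here Theorem 2 is extended to every positive semidefinite $Q^{(0)}$. Choose $\epsilon_0\ge0$ such that $Q^{(0)}/(1+\epsilon_0)$ is feasible, and put $\epsilon_n=(1-1/K)^n\epsilon_0$ for $n\ge1$. By step 3, $Q^{(n)}/(1+\epsilon_n)$ is feasible, and so

$$f(Q^{(n)})\le C+M\log(1+\epsilon_n). \tag{10}$$

At iteration $n$, apply the left inequality in (4) to the admissible tuple $(U_i/(1+\epsilon_{n-1}))$. Since $X_i\le Z_i$, the eigenvalues $\lambda$ of the matrices $Z_i^{-1}A$ satisfy

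$$\sum(\lambda-1)\le\epsilon_{n-1}\sum_i\mathrm{Tr}(Z_i^{-1}X_i)\le KM\epsilon_{n-1}.$$

Thus (5) holds with $g_n'=g_n+KM\epsilon_{n-1}$ in place of $g$, and in particular $g_n'\ge0$. The closeness statement and the right inequality in (4) also hold with $g_n'$, and therefore so does (9).

The right inequality in (8) is unaffected. Together with (10) and $\sum_n\epsilon_n<\infty$, it gives $\sum_ng_n'<\infty$. Hence $g_n'\to0$, and (9) and (10) yield $f(Q^{(n)})\to C$.
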